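# Testing for equivariance without inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christie and Aston proposed testing a regression function for equivariance under an arbitrary semi-group. We ask whether this needs more data than testing under a group, and show that it can need quadratically more. Consider noiseless observations of an $\alpha$-Hölder function in dimension $d>4\alpha$, with an unknown design. For every group, $n$ observations detect an asymmetry of size $n^{-2\alpha/d+o(1)}$. For a certain semi-group with three elements the threshold is $n^{-\alpha/d+o(1)}$, the accuracy to which the whole function can be reconstructed. We find the exact worst-case exponents with and without noise, and with known and unknown design. Knowing the design closes the gap for noisy data. For noiseless data it leads to a third, intermediate exponent.

## 1 Introduction

Many transformations of data cannot be undone. An image can be cropped or masked, a signal can be clipped, and a point can be projected onto a subspace. Such transformations form semi-groups, and a regression function may respect them just as it may respect rotations.

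The asymmetric variation test of Christie and Aston [1] checks a proposed symmetry before any model is fitted. It transforms one observation, finds another that lies close to the result, and compares the two responses. Close pairs appear long before the sample fills the space, as in the birthday problem. One therefore hopes that checking a symmetry takes far less data than learning the function. The framework of [1] is posed for any semi-group, and the statistic never uses an inverse. This raises a question: *does the amount of data needed to test a symmetry depend on whether it can be inverted?*

We show that it does. A suitable comparison of pairs attains the birthday rate for every group, however irregular its action. For one semi-group of three projections, no test improves on the rate of noiseless reconstruction. This is so even when the design density is known to be within one per cent of uniform.

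## 2 Background and our contributions

Let $\mathcal X=[0,1]^d$, $d\ge2$, with the supremum norm $\|\cdot\|$ and Lebesgue measure $\lambda$. Let $\mathcal Y=\mathbb R^p$ with the Euclidean norm $|\cdot|$. For $\alpha\in(0,1]$ put
$$\mathcal F=\{f:\mathcal X\to\mathcal Y:\ |f(x)|\le1,\ |f(x)-f(x')|\le\|x-x'\|^\alpha\}.$$
We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\sigma\epsilon_i$. Here $\epsilon_i\sim N(0,I_p)$ is independent of $X_i$, and $\sigma\ge0$ is fixed and known. The **design** is the density $\mu$ of $X_i$, and satisfies $1/2\le\mu\le2$.

A semi-group $G$ acts on $\mathcal X$ by arbitrary maps $g\cdot x$, and on $\mathcal Y$ by linear maps $g\star y$. A function $w$ is **equivariant** if $w(g\cdot x)=g\star w(x)$ for all $g$ and $x$. For continuous functions and actions this agrees with the almost sure definition in [1]. Write $\mathcal F_G$ for the equivariant members of $\mathcal F$. The **asymmetry** of $f$ is
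$$\Delta(f)=\inf\{\|f-w\|_{L^2(\lambda)}: w\text{ Borel and equivariant}\}.$$

We call $\kappa$ **attainable** if there are (possibly randomised) tests of
$$H_0:f\in\mathcal F_G\qquad\text{against}\qquad H_1:f\in\mathcal F,\ \Delta(f)\ge n^{-\kappa}$$
whose two error probabilities tend to zero uniformly in $f$ and $\mu$. The design is **known** if the tests may depend on $\mu$, and **unknown** otherwise. The **testing exponent** is the supremum of the attainable $\kappa$, so a smaller exponent means a harder problem.

**Theorem 1.** *Let $d>4\alpha$. The smallest testing exponent over all $p$ and all actions of the stated type is as follows.*

| | $\sigma=0$ | $\sigma>0$ |
|---|---|---|
| Groups, design known or unknown | $\dfrac{2\alpha}{d}$ | $\dfrac{2\alpha}{d+4\alpha}$ |
| Semi-groups, design known | $\dfrac{2\alpha}{d}\cdot\dfrac{d+2\alpha}{d+4\alpha}$ | $\dfrac{2\alpha}{d+4\alpha}$ |
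| Semi-groups, design unknown | $\dfrac{\alpha}{d}$ | $\dfrac{\alpha}{d}$ |

*Invariance under a reflection gives the first row. A single action gives all four remaining entries. It is an action of a three-element semi-group, by Lipschitz maps on $\mathcal X$ and linear maps on $\mathbb R^2$, and it does not depend on $n$, $\alpha$ or $\sigma$.*

The condition $d>4\alpha$ holds whenever $d\ge5$. The theorem combines three results.

- Section 3 gives the *transported variation test*. It attains the first row for every group, with no compactness, isometry or continuity assumption (Proposition 2).
- Section 4 gives *projection tests*, which attain the other two rows for every semi-group (Proposition 3).
- Section 5 constructs the three-element action and states the matching lower bounds (Proposition 4). This is the main contribution.

**Earlier work.** The theory in [1] establishes consistency under a group, without a rate. Later work on testing or discovering symmetry in regression also concerns groups [2, 3, 4]. Portilheiro [5] studies the learnability of symmetries in a setting that includes semi-groups. We know of no earlier separation rates for semi-group equivariance.

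The exponent $2\alpha/(d+4\alpha)$ is the classical one for goodness-of-fit testing [6]. It also appears for quadratic null hypotheses [7] and for variable significance [8]. Our tests use standard tools from this literature, together with the close-pair statistics used for variance estimation in [9]. What is new in the first row is its validity for all group actions.

In property testing over finite alphabets, constraints given by bijections are easy to test [10], whereas linear equations in three variables are hard [11]. This contrast, and the hidden variables of [10], suggested our construction. That hardness persists when the sampling distribution is known, so the middle row of Theorem 1 shows that real-valued regression behaves differently. Testing is as hard as learning for several Boolean classes when the support of the design is unknown [12], but our designs have full support and can be nearly uniform.

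For unknown designs we use the method of matching collision statistics to a fixed, arbitrarily high order [13]. We perturb the design jointly with the regression function, as Aronow and Lopatto [14] do for variance estimation. Kong and Valiant [15] found a related gap between known and unknown designs in linear regression.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $f$ or $\mu$.

## 3 Transported Variation Test

Call the action **tame** if $G$ is a group, or if every $g\in G$ acts on $\mathcal Y$ as an orthogonal matrix or as zero. The second case includes invariance under any semi-group. It also includes every finite semi-group when $p=1$.

### 3.1 Methodology

We first normalise the action on $\mathcal Y$. If $G$ is a group, let $\mathcal Y_0=\{y:\sup_g|g\star y|<\infty\}$. This subspace is invariant. It contains the values of every $u\in\mathcal F_G$, because $|g\star u(x)|=|u(g\cdot x)|\le1$. The group acts on $\mathcal Y_0$ by a bounded group of matrices, and so preserves an inner product there. Extend this inner product to $\mathcal Y$, and scale it so that the new norm is at most the old one. In this section and Appendix A we use the new norm, keeping the sets $\mathcal F$ and $\mathcal F_G$ unchanged. This alters $\Delta$ by at most a constant factor. In the second tame case let $\mathcal Y_0=\mathcal Y$.

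Let $K$ be the orthogonal group of $\mathcal Y_0$, with its elements extended by zero on $\mathcal Y_0^\perp$. Given $\eta\in(0,1]$, choose $x_1,\dots,x_N$ with $N\le C\eta^{-d/\alpha}$ such that every $x$ satisfies $\|x-x_j\|^\alpha<\eta/2$ for some $j$. Define
$$\Gamma_j(x)=\Big\{U\in K:\ \sup_{u\in\mathcal F_G}|u(x)-Uu(x_j)|<\eta/2\Big\}.$$
The supremum is a version of the variation bound of [1], taken over the null class. It is continuous in $(x,U)$, and for each $x$ some $\Gamma_j(x)$ contains the identity of $K$.

Let $j(x)$ be the least $j$ with $\Gamma_j(x)\neq\emptyset$. The **cells** are the Borel sets $O_j=\{x:j(x)=j\}$. Let $A(x)$ be the Haar average of $U$ over the non-empty open set $\Gamma_{j(x)}(x)$; it is Borel in $x$ by Fubini's theorem. The **transport** between two points of one cell is
$$T(x,x')=A(x)A(x')^*.$$
It has norm at most one, and takes the place of $g\star$ in the statistic of [1].

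**Algorithm 1.**

- If $\sigma=0$, let $\eta_\ell=2^{-\ell}$ for $1\le\ell\le L$, where $\eta_L\asymp n^{-2\alpha/d}$. Build the cells and transports at each scale $\eta_\ell$. Reject if, at some scale, two observations in one cell have $|Y_i-T(X_i,X_{i'})Y_{i'}|>\eta_\ell$.
- If $\sigma>0$, use the single scale $\eta=n^{-2\alpha/(d+4\alpha)}$. Let $S$ be the average, over ordered pairs of distinct observations, of the kernel
$$\sum_{j:\lambda(O_j)>0}\frac{\mathbf 1\{x,x'\in O_j\}}{\lambda(O_j)}\Big(|y-T(x,x')y'|^2-\sigma^2\,\mathbb E|\epsilon_1-T(x,x')\epsilon_2|^2\Big).$$
Reject if $S>\eta^2\log n$.

### 3.2 Power of this test

**Proposition 2.** *Let $d>4\alpha$, let the action be tame and let the design be unknown. Algorithm 1 attains every $\kappa<2\alpha/d$ if $\sigma=0$, and every $\kappa<2\alpha/(d+4\alpha)$ if $\sigma>0$.*

The proof is in Appendix A. Its main point is that transporting one value across each cell always produces an exactly equivariant function. Agreement of pairs therefore certifies closeness to the null.

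## 4 Projection Tests for General Semi-groups

For a general semi-group we use only the linearity of the equivariance constraint. Divide $\mathcal X$ into cubes of side $h$, where $1/h$ is an integer. Let $\mathcal S_h$ be the space of $\mathcal Y$-valued functions that are constant on each cube. We work in $L^2(\lambda)$ if the design is unknown, and in $L^2(\mu)$ if it is known. Let $P$ be the orthogonal projection onto $\mathcal F_G^\perp$, and let $P_h$ be the orthogonal projection onto $P\mathcal S_h$.

**Algorithm 2.** Form $\xi,\xi'\in P\mathcal S_h$ as follows, and reject if $\langle\xi,\xi'\rangle>h^{2\alpha}\log n$.

- *Unknown design.* Take $h\asymp\max\{(n^{-1}\log^2n)^{1/d},\,n^{-2/(d+4\alpha)}\}$ and $m=\lfloor nh^d/8\rfloor$. Accept if some cube has fewer than $2m$ observations. Otherwise let $F\in\mathcal S_h$ average the first $m$ responses in each cube, and let $F'$ average the next $m$. Put $\xi=PF$ and $\xi'=PF'$.
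- *Known design.* Split the sample into thirds. If $\sigma>0$, put $\hat f=0$ and $b=1$. If $\sigma=0$, let $\hat f$ be the nearest neighbour interpolant of the first third, and put $b=(n^{-1}\log^2n)^{\alpha/d}$. Take $h\asymp(b^2/n)^{2/(d+4\alpha)}$ and an orthonormal basis $(e_l)$ of $P\mathcal S_h$. Put
$$\xi=P_h\hat f+\sum_l e_l\ \operatorname{ave}_i\big\langle e_l(X_i),\,Y_i-\hat f(X_i)\big\rangle,$$
averaging over the second third. Define $\xi'$ in the same way from the last third.

**Proposition 3.** *For every semi-group action and every $d$, Algorithm 2 attains all $\kappa$ below*
$$\min\Big\{\frac\alpha d,\frac{2\alpha}{d+4\alpha}\Big\}\ \ \text{(unknown design)},\qquad \frac{2\alpha}{d+4\alpha}\ \ \text{(known, }\sigma>0),\qquad \frac{2\alpha}{d}\cdot\frac{d+2\alpha}{d+4\alpha}\ \ \text{(known, }\sigma=0).$$

The proof is in Appendix B. For noisy data with $d\le4\alpha$, every semi-group thus attains the classical exponent. The loss in Theorem 1 begins exactly at $d=4\alpha$.

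## 5 A Hard Semi-group with Three Elements

### 5.1 The semi-group

Let $G=\{g_{-1},g_0,g_1\}$ with $g_sg_t=g_t$. It acts on $\mathbb R^2$ by
$$g_t\star(y_1,y_2)=(y_1+ty_2,\,0).$$
Any three retractions $\tau_{-1},\tau_0,\tau_1$ of $\mathcal X$ onto $\mathcal X_0=[0,1/4]^d$ give an action $g_t\cdot x=\tau_t(x)$. The first coordinate $u$ of an equivariant function then satisfies
$$u(\tau_{-1}x)+u(\tau_1x)=2u(\tau_0x)\qquad\text{for all }x\in\mathcal X.\tag{1}$$
Conversely, if $u:\mathcal X_0\to\mathbb R$ satisfies (1), then $(u\circ\tau_0,\ u\circ\tau_1-u\circ\tau_0)$ is equivariant.

We use midpoint equations to force $k$ functions to sum to zero. The partial sums in this calculation would allow the constraint to be checked two observations at a time, so they must be hidden. We therefore first copy each function repeatedly, halving both its height and its width. This preserves the Hölder bound. The sum is then formed on a set too small to be sampled.

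### 5.2 The equations

For $m\ge1$ let $k=k_m$ be the largest power of two dividing $2m$. The linear system $E_m$ has a dummy variable $z_o$ and two further parts.

- The **chains** have variables $z_{j,i}$ of depth $i$, for $1\le j\le k$ and $0\le i\le m$. Their equations are $z_{j,i}+z_o=2z_{j,i+1}$ for $i<m$.
- The **trees** are two complete binary trees, whose leaves are the $z_{j,m}$ with $j$ odd and with $j$ even respectively. Each internal node has a new variable of depth $m$, and an equation making it the average of its children. A final equation $z+z=2z'$ equates the two roots.

Apart from the dummy there are at most $6m^2$ variables, and there are at most $4m^2$ equations. We write equation $e$ as $z_{e(-1)}+z_{e(1)}=2z_{e(0)}$. The system has two properties.

**(E1)** Every solution has $\sum_j(-1)^jz_{j,0}=0$. Indeed $z_{j,m}-z_o=2^{-m}(z_{j,0}-z_o)$, and the odd and even leaves have equal averages.

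**(E2)** For $a\in\mathbb R^k$, set $z_o(a)=0$ and $z_{j,i}(a)=2^{-i}(-1)^ja_j$, and average up the trees. Each $z_v(a)$ is linear in $a$, with $|z_v(a)|\le2^{-\operatorname{depth}(v)}\max_j|a_j|$. These values solve $E_m$ if $\sum_ja_j=0$.

### 5.3 The action on $\mathcal X$

Put $r_m=m^{-7}/1000$ and $\rho_m=m^{-4}/100$. To each variable $v\ne o$ of $E_m$ assign a cube
$$Q_v=c_v+r_v[0,1]^d,\qquad r_v=2^{-\operatorname{depth}(v)}r_m,$$
with $c_v$ on the first coordinate axis. Lay all these cubes along that axis with disjoint interiors, placing larger $m$ nearer the origin. Since $\sum_{l\ge m}6l^2r_l\le\rho_m$, we can arrange that $Q_v\subseteq[0,\rho_m]^d$. For the dummy put $c_o=0$ and $r_o=0$.

To each equation $e$ of $E_m$ assign a cube $B_e=b_e+[-2\rho_m,2\rho_m]^d$. Since $\sum_m16m^2\rho_m<1/2$, these can all be placed in $[1/2,1]^d$ with disjoint interiors. Let $r_e=\max_tr_{e(t)}\le\rho_m/2$ and $I_e=b_e+r_e(-1,1)^d$.

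Let $\pi$ apply the map $s\mapsto\min(s,1/2-s)_+$ to each coordinate, and put
$$\chi(y)=\min\{1,(2-\|y\|)_+\},\qquad \Lambda(y)=\chi(y)\big((1-|y_i|)_+\big)_{i=1}^d.$$
The retractions are
$$\tau_t(x)=\pi(x)+\sum_{m\ge1}\sum_{e\in E_m}\Big[\chi\Big(\frac{x-b_e}{\rho_m}\Big)c_{e(t)}+r_{e(t)}\Lambda\Big(\frac{x-b_e}{r_e}\Big)\Big].$$
The summand for $e$ is 3-Lipschitz and takes values in $[0,\rho_m]^d$. It is supported in $B_e$, where $\pi=0$. Hence each $\tau_t$ is a Lipschitz retraction onto $\mathcal X_0$. The following properties are all that we need.

**(R1)** Outside the cubes $B_e$, all three maps equal $\pi$.

**(R2)** On the closure of $I_e$ we have $\tau_t(x)=c_{e(t)}+r_{e(t)}y$, where $y=\Lambda((x-b_e)/r_e)$ ranges over $[0,1]^d$.

**(R3)** On $B_e\setminus I_e$, the point $\tau_t(x)$ is not interior to any $Q_v$. Indeed it lies on the boundary of $Q_{e(t)}$ (or at the origin, for the dummy) when $\|x-b_e\|\le\rho_m$, and on the first axis otherwise.

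### 5.4 Lower bounds

**Proposition 4.** *Let $d>4\alpha$.*

*(a) For the action above, the testing exponents are at most those in the last two rows of Theorem 1.*

*(b) For invariance of a scalar function under $x_1\mapsto1-x_1$, they are at most those in the first row.*

*(c) For the action above with $\sigma=0$, consider tests that reject only when no member of $\mathcal F_G$ interpolates the data. They attain no $\kappa>\alpha/d$, even under the uniform design.*

The proof is in Appendix C. Propositions 2, 3 and 4 together prove Theorem 1.

## 6 Conclusion

**Source of the difficulty.** Non-invertibility on $\mathcal X$ alone is harmless, since every invariance is tame. Masking of output coordinates is also harmless, since Proposition 2 applies to each coordinate separately. Our example uses three projections of the plane with distinct kernels. Among finite semi-groups, its output dimension $p=2$ is the smallest possible.

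**Comparison of test powers.** The noiseless asymmetric variation test of [1] rejects only on finding a contradiction, so Proposition 4(c) applies to it. With a known design, Algorithm 2 is polynomially better than every test of that kind. It can correctly reject data that some member of $\mathcal F_G$ fits exactly.

**Reversing the hypotheses.** Christie and Aston suggest studying the null hypothesis that the asymmetry exceeds a threshold. Our definition of attainability treats the two errors equally. Theorem 1 therefore also gives the worst-case exponents for testing that null against exact equivariance.

**Limitations.** The bounds match up to factors $n^{o(1)}$. The hard action is built for the purpose, and a given semi-group may be much easier. The tests require calculations over $\mathcal F_G$, and we make no claim about their running time.

**Future work.** We have not treated smoothness above one, or sharp noiseless exponents for $d\le4\alpha$. It would also be interesting to characterise the linear actions on $\mathcal Y$ that always admit the group exponents.

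## References

[1] L. G. Christie and J. A. D. Aston. Testing for geometric invariance and equivariance. arXiv:2205.15280.

[2] L. G. Christie and J. A. D. Aston. Estimating maximal symmetries of regression functions via subgroup lattices. arXiv:2303.13616.

[3] K. Chiu, A. Sharp and B. Bloem-Reddy. Randomization tests for conditional group symmetry. *Electron. J. Statist.* 19 (2025).

[4] A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

[5] V. Portilheiro. A tradeoff between universality of equivariant models and learnability of symmetries. arXiv:2210.09444.

[6] Yu. I. Ingster and T. Sapatinas. Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

[7] L. Comminges and A. S. Dalalyan. Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electron. J. Statist.* 7 (2013).

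[8] A. R. Lundborg, I. Kim, R. D. Shah and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

[9] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2 (2008).

[10] H. Chen, M. Valeriote and Y. Yoshida. Testing assignments to constraint satisfaction problems. arXiv:1608.03017.

[11] E. Ben-Sasson, P. Harsha and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.* 35 (2005).

[12] E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. arXiv:2012.03923.

[13] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39 (2009).

[14] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

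[15] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS* (2018).

## Appendix A: Proof of Proposition 2

**Lemma 5.** *For a tame action, at any scale $\eta$:*

*(i) if $u\in\mathcal F_G$ and $x,x'$ lie in one cell, then $|u(x)-T(x,x')u(x')|\le\eta$;*

*(ii) for any $v_1,\dots,v_N\in\mathcal Y$, the function $w(x)=A(x)v_{j(x)}$ is equivariant and takes values in $\mathcal Y_0$.*

*Proof.* Let $x,x'\in O_j$. Averaging over $\Gamma_j(x)$ gives $|u(x)-A(x)u(x_j)|\le\eta/2$. Each $U\in K$ is an isometry of $\mathcal Y_0$, so averaging over $\Gamma_j(x')$ gives $|A(x')^*u(x')-u(x_j)|\le\eta/2$. Part (i) follows because $A(x)$ has norm at most one.

Suppose that $g$ acts on $\mathcal Y_0$ as $R\in K$. Then $\Gamma_j(g\cdot x)=R\,\Gamma_j(x)$ for every $j$. Hence $j(g\cdot x)=j(x)$ and $A(g\cdot x)=RA(x)$.

Suppose instead that $g$ acts as zero. Then $u(g\cdot x)=0$ for all $u\in\mathcal F_G$, so each $\Gamma_j(g\cdot x)$ is empty or all of $K$. The Haar average over $K$ is zero, so $A(g\cdot x)=0$. This proves (ii). ∎

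*Proof of Proposition 2 for $\sigma>0$.* We have
$$\mathbb ES=\sum_j\frac1{\lambda(O_j)}\iint_{O_j\times O_j}|f(x)-T(x,x')f(x')|^2\mu(x)\mu(x')\,dx\,dx'.$$
Under $H_0$ this is at most $4\eta^2$, by Lemma 5(i). For general $f$, choose in each cell a point $x_j'$ at which $\int_{O_j}|f(x)-T(x,x')f(x')|^2dx$ is at most its average over $x'\in O_j$. Lemma 5(ii) with $v_j=A(x_j')^*f(x_j')$ gives $\mathbb ES\ge\Delta(f)^2/4$.

The kernel has second moment at most $CN$, because $\mathbb P(X_1\in O_j)\le2\lambda(O_j)$. For the same reason, its conditional expectation given either argument has second moment at most $C$. The variance formula for U-statistics gives
$$\operatorname{Var}S\le C(n^{-1}+Nn^{-2})\le C\eta^4,$$
where we used $d>4\alpha$. By Chebyshev's inequality, both errors vanish at separation $\eta\log n$. ∎

*Proof of Proposition 2 for $\sigma=0$.* By Lemma 5(i) the test never rejects under $H_0$. Fix $f\in\mathcal F$. At scale $\eta_\ell$ there are $N_\ell\le C\eta_\ell^{-d/\alpha}$ non-empty cells. For each of them put
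$$\beta_{\ell j}=\inf_{x'\in O_j}\lambda\{x\in O_j:|f(x)-T(x,x')f(x')|>\eta_\ell\}.$$

Suppose first that $\sum_j\beta_{\ell j}\ge\sqrt{N_\ell}\,(\log n)/n$ for some $\ell$. Take two independent batches of observations with Poisson$(n/4)$ sizes. They can be taken from the sample with probability tending to one. Put $t_j=n\beta_{\ell j}/8$.

The first batch has a point $x'$ in $O_j$ with probability at least $1-e^{-t_j}$. Given such a point, the second batch has a point forming a rejecting pair with it with probability at least $1-e^{-t_j}$. Different cells are independent. The probability of acceptance is therefore at most $o(1)$ plus
$$\prod_j\big(1-(1-e^{-t_j})^2\big)\le\exp\Big(-c\sum_j\min(t_j,t_j^2)\Big).$$
Either the terms with $t_j>1$ or those with $t_j\le1$ contribute at least half of $\sum_jt_j\ge\sqrt{N_\ell}(\log n)/8$. Using Cauchy–Schwarz in the latter case, the last sum in the display is at least $c\log n$. So the test rejects with probability tending to one.

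Otherwise, Lemma 5(ii) gives for each $\ell$ an equivariant $\mathcal Y_0$-valued function $w_\ell$ with
$$\lambda\{|f-w_\ell|>\eta_\ell\}\le\sqrt{N_\ell}\,(\log n)/n.$$
Put $w_0=0$, $\eta_0=1$ and
$$w=\sum_{\ell=1}^L(w_\ell-w_{\ell-1})\,\mathbf 1\{|w_\ell-w_{\ell-1}|\le3\eta_\ell\}.$$
Truncation by norm commutes with orthogonal maps and with zero, so $w$ is equivariant.

If $|f(x)-w_\ell(x)|\le\eta_\ell$ for all $\ell$, then $w(x)=w_L(x)$. If $\ell$ is the first index at which this fails, the earlier terms sum to $w_{\ell-1}(x)$ and the remaining terms have total norm at most $6\eta_\ell$. In that case $|f(x)-w(x)|\le8\eta_\ell$. Hence
$$\Delta(f)^2\le\eta_L^2+\frac{C\log n}{n}\sum_{\ell\le L}\eta_\ell^{2-d/(2\alpha)}\le C\eta_L^2\log n,$$
since $d>4\alpha$ and $\eta_L^{-d/(2\alpha)}\asymp n$. For $\kappa<2\alpha/d$ and large $n$, this is impossible under $H_1$. ∎

## Appendix B: Proof of Proposition 3

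**Lemma 6.** *Let $\xi,\xi'$ be independent random vectors in a Euclidean space of dimension at most $D$, where $D\ge1$. Suppose that both have mean $a$ and covariance at most $sI$, with $s\sqrt D\le C\eta^2$. Then the test $\langle\xi,\xi'\rangle>\eta^2\log n$ separates $|a|\le\eta$ from $|a|\ge\eta\log n$ with errors tending to zero.*

*Proof.* The statistic has mean $|a|^2$. Its variance is at most $2s|a|^2+Ds^2\le C(\eta^2|a|^2+\eta^4)$. Apply Chebyshev's inequality. ∎

*Proof of Proposition 3.* We apply Lemma 6 with $D=ph^{-d}$ and $\eta=h^\alpha$. Under $H_0$ we have $Pf=0$. In general $\|Pf\|_2\ge\Delta(f)/2$, because the span of $\mathcal F_G$ consists of equivariant functions and $\mu\ge1/2$.

Suppose that the design is unknown. The number of observations in each cube has mean at least $nh^d/2\ge c\log^2n$. By Chernoff's bound, all cubes have at least $2m$ observations with probability tending to one. Condition on the cube to which each observation belongs. Then $F$ and $F'$ are independent, with a common mean $\bar f$ satisfying $\|\bar f-f\|_\infty\le h^\alpha$. For any $v\in L^2(\lambda)$, summing over cubes $Q$ gives
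$$\operatorname{Var}\langle F,v\rangle\le\frac{1+\sigma^2}{m}\sum_Q\Big|\int_Qv\Big|^2\le\frac Cn\|v\|_2^2.$$
So we may take $s=C/n$, and $s\sqrt D\le Ch^{2\alpha}$ by the choice of $h$. The mean $P\bar f$ has norm at most $h^\alpha$ under $H_0$, and at least $\Delta(f)/2-h^\alpha$ in general.

Suppose that the design is known. With probability tending to one, $\|\hat f-f\|_\infty\le Cb$. For $\sigma=0$ this holds because the first third of the sample meets every cube of a grid with mesh of order $(n^{-1}\log^2n)^{1/d}$. Condition on such an $\hat f$. Then $\xi$ and $\xi'$ are independent with mean $P_hf$. For $v\in P\mathcal S_h$,
$$\operatorname{Var}\langle\xi,v\rangle\le\frac Cn\,\mathbb E\big\langle v(X),Y-\hat f(X)\big\rangle^2\le\frac{Cb^2}{n}\|v\|_2^2.$$
So again $s\sqrt D\le Ch^{2\alpha}$. We have $P_hf=P_hPf$, and $Pf$ is within $h^\alpha$ of $P\mathcal S_h$. Thus $P_hf=0$ under $H_0$, and $\|P_hf\|_2\ge\Delta(f)/2-h^\alpha$ in general.

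In each case the errors vanish at separation $4h^\alpha\log n$. Substituting the chosen $h$ gives the stated exponents. ∎

## Appendix C: Proof of Proposition 4

### C.1 Reduction to a contrast between $k$ functions

Fix a power of two $k\ge2$. Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_k)$ whose coordinates are real functions on $[0,1]^d$, vanish on the boundary, and have $\alpha$-Hölder constant at most one.

In the **contrast problem** we observe $n$ independent copies of $(J,Z,R)$, where $R=\theta_J(Z)+\sigma\epsilon$ with $\epsilon\sim N(0,1)$. The pair $(J,Z)$ has a density $q$, with values in $[1/2,2]$, relative to the uniform law on $\{1,\dots,k\}\times[0,1]^d$. We call $J$ the **label**. We test $\sum_j\theta_j\equiv0$ against $\|\sum_j\theta_j\|_2\ge n^{-\kappa}$, over $\theta\in\Theta$.

**Lemma 7.** *Suppose that $\kappa$ is attainable for the action of Section 5 with unknown (respectively known) design. Then every $\kappa'<\kappa$ is attainable in the contrast problem with unknown (respectively uniform) design and the same $\sigma$.*

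*Proof.* Choose $m\equiv k/2\pmod k$ with $2\log_2n\le m\le2\log_2n+k$, so that $k_m=k$. Given $\theta\in\Theta$, define $u$ on the cubes of the variables of $E_m$ by
$$u(c_v+r_vy)=c_*r_m\,z_v(\theta(y)),\qquad y\in[0,1]^d,$$
and put $u=0$ elsewhere. By (E2), $u$ has Hölder constant at most $c_*r_v^{1-\alpha}\le c_*$ on $Q_v$, and it vanishes on the boundary of $Q_v$. For a small enough constant $c_*>0$, the function
$$f_\theta=(u\circ\tau_0,\ u\circ\tau_1-u\circ\tau_0)$$
therefore belongs to $\mathcal F$.

*The null.* Suppose that $\sum_j\theta_j\equiv0$. Equation (1) holds outside the cubes $B_e$ by (R1). It holds on $I_e$ for $e\in E_m$ by (R2) and (E2). At every other point all three of its terms vanish, by (R2) and (R3). So $f_\theta\in\mathcal F_G$.

*The alternative.* Let $w$ be equivariant, with first coordinate $w_1$. By (1) and (R2), the values $w_1(c_v+r_vy)$ solve $E_m$ for every $y$. By (E1),
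$$\sum_j(-1)^jw_1(c_{j,0}+r_my)=0.$$
The same sum for the first coordinate of $f_\theta$ equals $c_*r_m\sum_j\theta_j(y)$. Applying Cauchy–Schwarz and integrating over $y$ gives
$$\Delta(f_\theta)\ge c_*k^{-1/2}r_m^{1+d/2}\Big\|\sum_j\theta_j\Big\|_2\ge c(\log n)^{-C}\Big\|\sum_j\theta_j\Big\|_2.\tag{2}$$

*Simulating the data.* The function $f_\theta$ vanishes outside the disjoint sets $\pi^{-1}(\operatorname{int}Q_v)$ and $I_e$ belonging to $E_m$. Up to a null set, each of these consists of $2^d$ cubes, on each of which the local coordinate $y$ is an affine bijection onto $(0,1)^d$. The sets belonging to internal nodes and to tree equations (including the final one) have total measure at most $2k2^{-m}\le2k/n^2$.

Let $W$ be the union of the other sets, which belong to the chains. At a point $x$ belonging to chain $j$ we have $f_\theta(x)=\omega(x)\theta_j(y)$. Here $\omega(x)\in\mathbb R^2$ does not depend on $\theta$, and $|\omega(x)|\le1$. The map $s(x)=(j,y)$ sends the uniform law on $W$ to the uniform law on $\{1,\dots,k\}\times[0,1]^d$. Hence the function $\mu$ equal to $q\circ s$ on $W$ and to $1$ elsewhere is an admissible design. It is uniform if $q$ is.

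Transform each observation $(J,Z,R)$ as follows, using fresh noise $\epsilon'\sim N(0,I_2)$.

- With probability $\lambda(W)$, draw $X$ from the uniform law on $W$ conditioned on $s(X)=(J,Z)$. Set $Y=\omega R+\sigma(I-\omega\omega^\top)^{1/2}\epsilon'$, where $\omega=\omega(X)$.
- Otherwise draw $X$ uniformly outside $W$, and set $Y=\sigma\epsilon'$.

This procedure uses neither $\theta$ nor $q$. It reproduces the law of the data under $(f_\theta,\mu)$, except when $X$ falls in a tree set. The total variation error for the whole sample is at most $2k/n$. Apply the given tests to the transformed sample and use (2). ∎

### C.2 Three lower bounds for the contrast problem

Let $\psi(y)=(1-\|y\|)_+$. Divide $[0,1]^d$ into dyadic cubes $Q$ of side $h$ and centre $z_Q$, and put
$$\phi_Q(z)=h^\alpha\psi\big(2(z-z_Q)/h\big).$$
Then $\|\phi_Q\|_2^2\asymp h^{2\alpha+d}$. Also $\sum_Qa_Q\phi_Q\in\Theta$ whenever all $a_Q\in[-1/4,1/4]^k$.

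In each lemma we take $h\asymp n^{-\kappa/\alpha}$, where $\kappa$ is any number above the claimed bound. We construct two priors under which $\theta\in\Theta$ with probability tending to one. Under the first, $\sum_j\theta_j\equiv0$. Under the second, $\|\sum_j\theta_j\|_2\ge ch^\alpha(\log n)^{-3}$ with probability tending to one. We then show that the total variation distance between the two laws of the data tends to zero. It follows that no exponent above $\kappa$ is attainable.

**Lemma 8.** *With unknown design and any $\sigma\ge0$, the exponent of the contrast problem is at most $\frac{k}{k-1}\cdot\frac\alpha d$.*

*Proof.* Noise can be added to noiseless data, so assume that $\sigma=0$. Let $\mathcal Q=\{q\in[1/2,2]^k:\sum_jq_j=k\}$. For $q\in\mathcal Q$ and $a\in\mathbb R^k$, let $\nu(q,a)$ be the law of $k-1$ independent copies of $(J,a_J)$, where $\mathbb P(J=j)=q_j/k$. Expanding over multi-indices gives
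$$\nu(q,a)=\sum_{|\gamma|=k-1}q^\gamma\,\nu_\gamma(a),$$
where the measure $\nu_\gamma(a)$ depends only on those $a_j$ with $\gamma_j>0$.

The monomials $q^\gamma$ have equal degree, and the cone over $\mathcal Q$ has non-empty interior. They are therefore linearly independent on $\mathcal Q$. Consequently each $\nu_\gamma(a)$ is a finite linear combination of the laws $\nu(q,a)$ with $q\in\mathcal Q$.

Let $a^*=(1/4,0,\dots,0)$. Obtain $a^{(j)}$ from $a^*$ by subtracting $1/4$ from coordinate $j$, so that $a^{(j)}$ has sum zero. Since $|\gamma|<k$, each $\gamma$ has some $\gamma_j=0$, and then $\nu_\gamma(a^*)=\nu_\gamma(a^{(j)})$. It follows that $\nu(\mathbf 1,a^*)$ is a finite linear combination of laws $\nu(q,a^{(j)})$.

Move the terms with negative coefficients to the other side of this identity, and divide by the common total mass. We obtain finitely supported probability measures $\Pi_0,\Pi_1$ on $\mathcal Q\times[-1/4,1/4]^k$ with
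$$\int\nu\,d\Pi_0=\int\nu\,d\Pi_1.\tag{3}$$
Under $\Pi_0$ the vector $a$ has sum zero, while $\Pi_1(a=a^*)>0$. Neither measure depends on $n$.

Draw $(q_Q,a_Q)$ independently for each cube, from $\Pi_0$ for the first prior and from $\Pi_1$ for the second. Put $\theta=\sum_Qa_Q\phi_Q$, and let the design density equal $q_{Q,j}$ on $\{j\}\times Q$. The required separation under the second prior follows from the law of large numbers.

Under either prior the $Z_i$ are uniform and independent of the parameters. Given the $Z_i$, the two laws of the data agree by (3), unless some cube contains at least $k$ observations. That event has probability at most $n^kh^{d(k-1)}\to0$. ∎

The proof is unchanged if $[1/2,2]$ is replaced by any fixed neighbourhood of $1$. The hard designs can thus be taken as close to uniform as we please.

**Lemma 9.** *Let $k=4$, $\sigma=0$ and $d>4\alpha$. With uniform design, the exponent of the contrast problem is at most $\frac{2\alpha}d\cdot\frac{d+2\alpha}{d+4\alpha}$.*

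*Proof.* Write $h=2^{-L}$. The choice of $\kappa$ and the condition $d>4\alpha$ give
$$n^{2+4\alpha/d}h^{d+4\alpha}\to0,\qquad n^3h^{2d}\to0.\tag{4}$$
Let $\Sigma_0=I_4-\frac14\mathbf 1\mathbf 1^\top$ and $\Sigma_1=\frac34I_4$. These matrices have the same diagonal, and a $N(0,\Sigma_0)$ vector has sum zero. Put
$$\theta(z)=\frac1{\log^3n}\Big[\sum_{\ell=3}^L\ \sum_{w\in\{1,\dots,2^\ell-1\}^d}\zeta_{\ell,w}\,2^{-\ell\alpha}\psi(2^\ell z-w)+\sum_{Q\subseteq[1/4,3/4]^d}a_Q\phi_Q(z)\Big],$$
with independent coefficients. Under both priors $\zeta_{\ell,w}\sim N(0,\Sigma_0)$. Under the first $a_Q\sim N(0,\Sigma_0)$, and under the second $a_Q\sim N(0,\Sigma_1)$.

There are polynomially many coefficients, so with probability tending to one all their entries are at most $\log n$ in absolute value. Each of the $O(\log n)$ layers then has Hölder constant $O(\log n)$, and so $\theta\in\Theta$ for large $n$. The first prior has $\sum_j\theta_j\equiv0$. The second has the required separation by the law of large numbers. As there is no noise, we may drop the factor $\log^{-3}n$ when comparing the laws of the data.

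Condition on all $(J_i,Z_i)$. By (4) we may assume that no $Z_i$ has two other sample points within distance $64h$. In particular each cube contains at most two points. Call $i<i'$ a **pair** if $Z_i$ and $Z_{i'}$ share a cube $Q\subseteq[1/4,3/4]^d$.

For a pair, let $r_{ii'}\in(64h,1]$ be the distance from $Z_i$ to the nearest sample point outside the pair. Choose $\ell$ with $r_{ii'}/16<2^{-\ell}\le r_{ii'}/8$, so that $3\le\ell\le L-2$. Let $w$ be a lattice point nearest to $2^\ell Z_i$. The function $\psi(2^\ell\cdot-w)$ is at least $1/4$ at both points of the pair, and vanishes at every other sample point. Assign $\zeta_{\ell,w}$ to this pair.

Now reveal all the unassigned coefficients $\zeta_{\ell,w}$, which can only increase the total variation distance. They have the same law under both priors. After their contribution is subtracted, the responses are independent across the pairs and the unpaired points.

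An unpaired point, or a pair with equal labels, involves at most one coordinate of one $a_Q$. It therefore has the same law under both priors. A pair with different labels gives a centred bivariate normal vector, with covariance $M_0$ or $M_1$. Every $2\times2$ principal submatrix of $\Sigma_0$ has eigenvalues $1/2$ and $1$, so the assigned coefficient ensures that $M_0,M_1\succeq c\,r_{ii'}^{2\alpha}I$. The entries of $M_1-M_0$ are at most $h^{2\alpha}$ in absolute value. The symmetrised Kullback–Leibler divergence for this pair is thus
$$\tfrac12\operatorname{tr}\big[M_0^{-1}(M_1-M_0)M_1^{-1}(M_1-M_0)\big]\le C(h/r_{ii'})^{4\alpha}.$$

It remains to average over the design. Two given points share a cube with probability $h^d$. Given $Z_i$ and $Z_{i'}$, we have $\mathbb P(r_{ii'}\le t)\le n(2t)^d$. Since $d>4\alpha$, the conditional mean of $r_{ii'}^{-4\alpha}$ is at most $Cn^{4\alpha/d}$. The expected total divergence is therefore at most
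$$Cn^2h^d\cdot h^{4\alpha}n^{4\alpha/d},$$
which tends to zero by (4). Pinsker's inequality completes the proof. ∎

**Lemma 10.** *Let $k=2$. With uniform design, the exponent of the contrast problem is at most $2\alpha/d$ if $\sigma=0$, and at most $2\alpha/(d+4\alpha)$ if $\sigma>0$.*

*Proof.* Let $\theta=\sum_Qa_Q\phi_Q$. Take $a_Q=\pm(1,-1)/4$ under the first prior and $a_Q=\pm(1,1)/4$ under the second, with independent fair signs. Condition on the design. A cube that lacks one of the two labels has the same law under both priors. The probability that some cube has both labels is at most $n^2h^d$, which settles the case $\sigma=0$.

Let $\sigma>0$. In a cube $Q$, summing over the observations with label $j$, put
$$t_j=\frac{\sum_i\phi_Q(Z_i)^2}{16\sigma^2},\qquad U_j=\frac{\sum_i\phi_Q(Z_i)R_i}{4\sigma^2}.$$
Relative to pure noise, the two laws for this cube have densities $e^{-(t_1+t_2)/2}\cosh(U_1\mp U_2)$. Relative to their average, they have densities $1\mp\tanh U_1\tanh U_2$. Under that average $U_1$ and $U_2$ are independent, with $\mathbb EU_j^2=t_j+t_j^2$. The squared Hellinger distance is therefore at most
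$$2\prod_{j=1}^2\mathbb E\tanh^2U_j\le2\prod_{j=1}^2\min(1,t_j+t_j^2)\le8t_1t_2.$$
Squared Hellinger distance is subadditive over the independent cubes. Summing, and averaging over the design, gives the bound $Cn^2h^{d+4\alpha}\to0$. ∎

### C.3 Completion of the proof

*Proof of Proposition 4.* (a) For known design, combine Lemma 7 with Lemma 9 when $\sigma=0$, and with Lemma 10 when $\sigma>0$. For unknown design, Lemmas 7 and 8 bound the exponent by $\frac k{k-1}\cdot\frac\alpha d$ for every power of two $k\ge2$. The action does not depend on $k$, so we may let $k\to\infty$.

(b) Given $\theta\in\Theta$ with $k=2$, define $f\in\mathcal F$ by
$$f(z_1/2,z_2,\dots,z_d)=\theta_1(z)/4,\qquad f(1-z_1/2,z_2,\dots,z_d)=-\theta_2(z)/4.$$
Then $\Delta(f)=\|\theta_1+\theta_2\|_2/8$, and $f$ is invariant exactly when $\theta_1+\theta_2\equiv0$. Observing $f$ under the uniform design is the contrast problem with noise level $4\sigma$. Apply Lemma 10.

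(c) Given $\kappa>\alpha/d$, choose $k$ and $\kappa'$ with $\frac k{k-1}\cdot\frac\alpha d<\kappa'<\kappa$. Take $h\asymp n^{-\kappa'/\alpha}$ and $\theta=a^*\sum_Q\phi_Q$. By (2), $\Delta(f_\theta)\ge n^{-\kappa}$ for large $n$.

With probability tending to one, no observation falls in a tree set, and each cube $Q$ receives fewer than $k$ of the points $s(X_i)$ with $X_i\in W$. Each cube then lacks some label $j(Q)$. Put $\theta'=\sum_Qa^{(j(Q))}\phi_Q$. The function $f_{\theta'}$ belongs to $\mathcal F_G$ and interpolates the data, so the test accepts. ∎
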